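\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Hm}{H^{\max}}
\newcommand{\hW}{\widehat W}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{\bf Existence and nonexistence of equilibria for a system of first order H-J equations in debt management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first order Hamilton-Jacobi system of a deterministic debt management game with currency devaluation, in which bankruptcy occurs when the debt-to-income ratio reaches a threshold $x^*$. The costs are smooth, strictly convex and superlinear, and the salvage rate is positive. We construct an equilibrium in feedback form whenever the boundary data satisfy two explicit inequalities. If $x^*$ exceeds an explicit value, the first inequality is automatic and the second is necessary and sufficient. If the borrower may wait at $x^*$ and randomize the time of bankruptcy, an equilibrium exists for all boundary data. These results extend and correct an existence theorem of Marigonda and Nguyen. In particular, we show that for some data the value function of every equilibrium jumps at $x^*$.

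\medskip
\noindent{\bf Key words.} Hamilton-Jacobi systems, debt management, feedback equilibria, one-sided Lipschitz estimates
\end{abstract}

\section{Introduction}

This paper deals with the system
\begin{equation}\label{HJ}
\begin{cases}
rV=H(x,V',p),\\[1mm]
(r+\lambda+v)\,p-(r+\lambda)=H_\xi(x,V',p)\,p',\\[1mm]
v=\operatorname{argmin}_{w\ge0}\{c(w)-wxV'\},
\end{cases}
\end{equation}
and the boundary data
\begin{equation}\label{BC}
V(0)=0,\quad V(x^*)=B,\qquad p(0)=1,\quad p(x^*)=\theta .
\end{equation}
It describes a sovereign borrower who sells bonds to competitive, risk-neutral lenders. When the debt-to-income ratio $x$ reaches $x^*$, the borrower goes bankrupt at cost $B$, and the lenders keep a fraction $\theta$ of their capital. The unknowns are
\begin{itemize}
\item the minimal discounted cost $V$ of the borrower, who chooses the share $u$ of income spent on the debt and the devaluation rate $v$, at running cost $L(u)+c(v)$;
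\item the price $p$ of a bond, which anticipates future devaluation and bankruptcy.
\end{itemize}
Solving \eqref{HJ} almost everywhere is not enough. One needs a Nash equilibrium: a feedback that is optimal for the price, and a price that is fair along every trajectory of that feedback.

\medskip
The model originates with Nu\~no and Thomas \cite{NT}; for variants with a prescribed bankruptcy risk, see \cite{BN,CGN}. When income is noisy, equilibria were constructed in \cite{BMNP} without devaluation and in \cite{MN1} with bounded devaluation. In the deterministic case without devaluation, \cite[Theorem 4.3]{BMNP} obtains an equilibrium by joining two backward solutions. With devaluation, the closest result is that of Marigonda and Nguyen \cite[Theorem 3.5]{MN}, which also appears in \cite{MN1}. It assumes
\begin{equation}\label{MNhyp}
W(x^*)>B,\qquad \theta\le p_c(x^*),
\end{equation}
where $W$ and $p_c$ are the cost and the price attached to the cheapest constant strategy. It asserts the existence of an equilibrium with a Lipschitz value function $V\le W$ and a decreasing price.

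Two difficulties remain. First, \eqref{MNhyp} forces $\theta<1/((r-\mu)x^*)$, where $\mu$ is the growth rate, so every fixed salvage rate is excluded once $x^*$ is large. Second, the construction lets the debt rest at the cheapest constant strategy. Above a certain level $x^\flat$ this strategy is not a best reply to its own price, and in fact the theorem is false as stated (Examples \ref{ex:jump} and \ref{ex:mono}).

\medskip
We replace $W$ by the cost $\hW$ of the constant strategy which \emph{is} a best reply to its own price, and we allow the debt to decrease as well as increase. Write $\Hm=\max_\xi H$. For $\theta>0$, and under the standing assumptions of Section \ref{sec:model}, we prove the following.
\begin{itemize}
\item An equilibrium in feedback form exists whenever $B<\hW(x^*)$ and $rB\le \Hm(x^*,\theta)$ (Theorem \ref{thm:main}(a)). This covers all data for which the statement in \cite{MN} is true. The value function is Lipschitz on $[0,x^*[$. It may jump at $x^*$, and this cannot be avoided.
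\item If $(r-\mu)x^*>e^{B/c'(0)}$, an equilibrium exists \emph{if and only if} $rB\le\Hm(x^*,\theta)$, and there is no jump. For all large $x^*$ the criterion reads
\[
\theta\le\frac{r+\lambda}{\lambda+\mu+c^{-1}(rB)}
\]
(Theorem \ref{thm:sharp}). Thus the admissible salvage rates do not shrink to zero as $x^*\to\infty$.
\item If the borrower may wait at $x^*$ and declare bankruptcy at a random time, an equilibrium exists for \emph{all} $x^*,B>0$ and $\theta\in\,]0,1]$ (Theorem \ref{thm:main}(b)).
\end{itemize}
Under further conditions we recover the picture described in \cite{MN}, with finitely many rest points and a monotone price (Proposition \ref{prop:shape}). We do not address uniqueness.

The use of backward solutions and the verification argument come from \cite{BMNP,MN}. Equilibria assembled from saving and dissaving branches appear in the work of Cao and Werning on hyperbolic discounting \cite{CW}, and borrowing and saving regimes for long-term debt in \cite{AA}. Randomization by an indifferent player is a standard device. The main obstacle here is that \eqref{HJ} is singular at every rest point, and the direction in which the debt approaches a rest point depends on a function that may change sign infinitely often. We avoid the singular Cauchy problems altogether. The borrower is allowed to stop on a finite grid at a slightly reduced cost, and the resulting problem is solved by a finite induction. A one-sided Lipschitz estimate, reminiscent of Oleinik's for conservation laws, then allows us to pass to the limit in the values, the prices and the directions of motion together.

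Section 2 presents the model and the Hamiltonian. Section 3 contains the existence theorem, and Section 4 the criterion for large thresholds. The appendix gives the comparison with \cite{MN} and the two examples.

\section{The model and the system of Hamilton-Jacobi equations}\label{sec:model}

\subsection{The deterministic debt management problem}

We use the model of \cite{MN}, to which we refer for its derivation. Let $r$ be the interest and discount rate, $\lambda$ the rate of repayment of the principal, and $\mu$ the growth rate. Throughout,
\[
0\le\mu<r,\qquad \lambda\ge0,\qquad \lambda+\mu>0,\qquad x^*,B>0,\qquad 0<\theta\le1,
\]
and we abbreviate
\[
a=r+\lambda,\qquad b=\lambda+\mu,\qquad \omega=a-b=r-\mu .
\]
The costs satisfy:
\begin{itemize}
\item[\bf(A1)] $L\in C^2([0,1[)$, $L(0)=0$, $L'>0$, $L''>0$, and $L(u)\to\infty$ as $u\to1$.
\item[\bf(A2)] $c\in C^2([0,\infty[)$, $c(0)=0$, $c'>0$, $c''>0$, and $c'(v)\to\infty$ as $v\to\infty$.
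\end{itemize}
The condition $c'\to\infty$ is not listed in \cite{MN}, but it is used there whenever $c'$ is inverted. We need $\theta>0$ because the price is a denominator in the dynamics.

Given a Borel price $p^*:[0,x^*[\,\to\,]0,1]$, the debt-to-income ratio obeys
\begin{equation}\label{dyn}
\dot x=f(x,p^*(x),u,v),\qquad f(x,p,u,v)=\Big(\frac ap-b-v\Big)x-\frac up .
\end{equation}
A \emph{strategy} from $\bar x$ consists of a time $T\in\,]0,\infty]$, measurable controls $u\in[0,1[$ and $v\ge0$, and a Carath\'eodory solution $x:[0,T[\,\to[0,x^*[$ with $x(0)=\bar x$. If $T<\infty$ we require $x(T-)=x^*$, and $T$ is the time of bankruptcy. Set
\begin{align*}
J_T(u,v;w)&=\int_0^Te^{-rt}[L(u)+c(v)]\,dt+e^{-rT}w,\\
\Psi_T(v;q)&=\int_0^Ta\,e^{-\int_0^t(a+v)}\,dt+q\,e^{-\int_0^T(a+v)},
\end{align*}
where the last terms are absent if $T=\infty$. The cost to the borrower is $J_T(u,v;B)$, and the payoff of a bond is $\Psi_T(v;\theta)$.

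\begin{lemma}\label{lem:jensen}
For $w\ge0$ and $0<q\le1$,
\[
q\,\exp\big(-J_T(u,v;w)/c'(0)\big)\le\Psi_T(v;q)\le1 .
\]
If $T=\infty$, one may take $q=1$.
\end{lemma}
\begin{proof}
The upper bound is clear. By Jensen's inequality,
\[
\Psi_T(v;q)\ge q\int_0^\infty ae^{-at}\exp\Big(-\int_0^{\min\{t,T\}}v\Big)dt\ge q\exp\Big(-\int_0^Te^{-as}v(s)\,ds\Big).
\]
Now use $a\ge r$ and $c(v)\ge c'(0)v$.
\end{proof}

\subsection{Equilibrium solutions}

\begin{definition}[Equilibrium in feedback form]\label{def:eq}
An equilibrium consists of Borel functions $u^*,v^*,p^*$ on $[0,x^*[$ and, for each $\bar x$, a strategy with controls $u^*(x(t)),v^*(x(t))$. Its trajectories must satisfy $x(t+s;\bar x)=x(s;x(t;\bar x))$, and for every $\bar x$:
\begin{itemize}
\item[(i)] this strategy has minimal cost $V^*(\bar x)$ among all strategies from $\bar x$, for the price $p^*$;
\item[(ii)] the payoff of a bond along it equals $p^*(\bar x)$.
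\end{itemize}
We set $V^*(x^*)=B$ and $p^*(x^*)=\theta$.
\end{definition}

Conditions (i) and (ii) are those of \cite[Definition 2.1]{MN}. That definition also prescribes regularity: a continuous value function, piecewise Lipschitz controls and a lower semicontinuous price. We prove regularity separately instead (see Remark \ref{rem:reg}). Our nonexistence results then hold with no regularity assumption.

\begin{definition}[Problem with waiting]\label{def:wait}
In the problem with waiting, prices and feedbacks are defined on $[0,x^*]$ and trajectories take values in $[0,x^*]$. The borrower may declare bankruptcy at any time $T\ge 0$ with $x(T)=x^*$, or never. An equilibrium includes a rate $\rho\in[0,\infty]$. If $\rho=0$, the feedback is followed forever. If $\rho>0$, then on reaching $x^*$ the borrower stays there and declares bankruptcy after an exponential delay with rate $\rho$ (at once if $\rho=\infty$). We require (i) for almost every value of the delay, and (ii) for the expected payoff.
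\end{definition}

\subsection{The Hamiltonian and the normal form of the system}

For $x>0$, $\xi\in\mathbb R$ and $0<p<a/b$, let
\[
H(x,\xi,p)=\min_{0\le u<1,\ v\ge0}\big\{L(u)+c(v)+\xi f(x,p,u,v)\big\}.
\]
The minimizers are unique and are characterized by
\begin{equation}\label{foc}
L'(u)\ge\xi/p\ \text{ with equality if }u>0,\qquad c'(v)\ge x\xi\ \text{ with equality if }v>0 .
\end{equation}
We call them the controls \emph{associated} with $(x,\xi,p)$. They are nondecreasing, locally Lipschitz functions of $\xi/p$ and of $x\xi$ respectively. In terms of these controls, put
\[
y=f(x,p,u,v),\qquad g=(a+v)p-a .
\]
Then $H$ is $C^1$ and concave in $\xi$, with
\begin{equation}\label{grad}
H_\xi=y,\qquad H_x=\Big(\omega-\frac gp\Big)\xi,\qquad H_p=-\big(y+(b+v)x\big)\frac\xi p .
\end{equation}
The next lemma is essentially contained in \cite[Lemmas 2.2 and 3.2]{MN}.

\begin{lemma}\label{lem:H}
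\begin{itemize}
\item[(i)] $H(x,\cdot,p)$ attains its maximum $\Hm(x,p)$ at a unique point $\xi^\sharp(x,p)>0$. The associated controls $(u^\sharp,v^\sharp)$ are the unique minimizers in
\begin{equation}\label{stay}
\Hm(x,p)=\min\{L(u)+c(v):\ f(x,p,u,v)=0\}.
\end{equation}
\item[(ii)] $\Hm$ is $C^1$, and $\partial_p\Hm<0$.
\item[(iii)] Let $\Delta=\Hm(x,p)-rV$. If $\Delta\ge0$, the equation $H(x,\xi,p)=rV$ has roots $F^-\le\xi^\sharp\le F^+$, which coincide exactly when $\Delta=0$. They are continuous in $(x,V,p)$ on $\{\Delta\ge0\}$ and $C^1$ on $\{\Delta>0\}$. The root $F^-$ has the sign of $V$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $H(x,0,p)=0$. The slope $H_\xi$ equals $(a/p-b)x>0$ until one of the controls becomes positive, and then decreases strictly to $-\infty$. This gives the existence, uniqueness and continuity of $\xi^\sharp$ and $F^\pm$. The implicit function theorem completes (iii). If $f=0$, then $L+c=L+c+\xi^\sharp f\ge\Hm$, with equality only at $(u^\sharp,v^\sharp)$. This proves (i). The derivatives of $\Hm$ are $H_x$ and $H_p$ evaluated at $\xi^\sharp$, so $\partial_p\Hm=-(b+v^\sharp)x\xi^\sharp/p<0$.
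\end{proof}

\begin{definition}[Normal form]
A rising arc (respectively, a falling arc) is a solution on an interval, with $\Delta>0$, of
\begin{equation}\label{arc}
V'=\xi,\qquad p'=g/y,\qquad\text{where }\ \xi=F^-(x,V,p)\quad\big(\text{respectively }\xi=F^+(x,V,p)\big).
\end{equation}
\end{definition}

The right hand sides of \eqref{arc} are locally Lipschitz on $\{\Delta>0\}$. We have $y>0$ on rising arcs and $y<0$ on falling arcs. If an arc is parametrized by time through $\dot x=y$, then
\begin{equation}\label{time}
\dot V=rV-L(u)-c(v),\qquad \dot p=g,\qquad \dot\Delta=(\partial_x\Hm-r\xi)\,y+\partial_p\Hm\,g .
\end{equation}
For each branch, the expression for $\dot\Delta$ is a continuous function of $(x,V,p)$ on $\{\Delta\ge0\}$. If an arc leads from $(x,V,p)$ to $(x_1,V_1,p_1)$ in time $T$, integrating \eqref{time} gives
\begin{equation}\label{rep}
V=J_T(u,v;V_1),\qquad p=\Psi_T(v;p_1).
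\end{equation}

\section{An equilibrium solution for general boundary data}

\subsection{Constant strategies}

Suppose that the debt rests at $x$ in an equilibrium. The borrower takes the price $p$ as given, so by \eqref{stay} the controls are $(u^\sharp,v^\sharp)$. The price is fair exactly when
\[
g^\sharp(x,p):=(a+v^\sharp(x,p))\,p-a=0 .
\]
To solve this equation, let $\hat v(x)$ be the number $v\ge0$ such that, with $m=ax/(a+v)$,
\begin{equation}\label{vhat}
\omega m<1,\qquad c'(v)\ge mL'(\omega m)\quad\text{with equality if }v>0 .
\end{equation}
It exists and is unique, because $c'$ increases while $mL'(\omega m)$ decreases to $0$ as $v$ grows, and $L'(u)\to\infty$ as $u\to 1$. Let $x^\flat$ solve $x^\flat L'(\omega x^\flat)=c'(0)$. Then $\hat v=0$ on $[0,x^\flat]$. By the implicit function theorem, $\hat v$ is $C^1$ and increasing on $[x^\flat,\infty[$.

\begin{definition}[Equilibrium constant strategy]
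We set
\[
\hat p=\frac a{a+\hat v},\qquad \hat u=\omega x\hat p,\qquad \hat\xi=\hat p\,L'(\hat u),\qquad \hW=\frac{L(\hat u)+c(\hat v)}r,
\]
and, for $x\ne x^\flat$,
\[
\Gamma(x)=\frac{b+\hat v}{a+\hat v}\,x\,\hat v'(x)-\mu .
\]
\end{definition}

\begin{lemma}\label{lem:rest}
\begin{itemize}
\item[(i)] $\xi^\sharp(x,\hat p)=\hat\xi$ and $\Hm(x,\hat p)=r\hW$. The function $\hW$ is increasing and locally Lipschitz on $[0,\infty[$, with $\hW(0)=0$ and $\hW'=(1+\Gamma/r)\,\hat\xi$.
\item[(ii)] $g^\sharp(x,p)$ has the sign of $p-\hat p(x)$.
\item[(iii)] For every compact subset of $\{x>0,\ 0<p\le1,\ \Delta\ge0,\ V<\hW(x)\}$ there is $\delta>0$ such that, on this subset and for both branches,
\begin{equation}\label{barrier}
\Delta\le\delta\quad\Longrightarrow\quad\dot\Delta\le-\delta .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{foc} and \eqref{vhat}, $(\hat u,\hat v)$ are the controls associated with $(x,\hat\xi,\hat p)$, and they give $y=g=0$. This proves the first two identities. Differentiating the second one and using \eqref{grad} gives $r\hW'=(r+\Gamma)\hat\xi>0$.

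(ii) The relation $y=0$ reads $u^\sharp=x(\omega p-g^\sharp)$. If $p>\hat p$ and $g^\sharp\le0$, then $v^\sharp<\hat v$ and $u^\sharp>\hat u>0$. Hence
\[
c'(v^\sharp)\ge x\xi^\sharp=xpL'(u^\sharp)>x\hat pL'(\hat u)=c'(\hat v),
\]
a contradiction. If $p<\hat p$ and $g^\sharp\ge0$, then $v^\sharp>\hat v$ and $u^\sharp<\hat u$. Hence
\[
c'(v^\sharp)=x\xi^\sharp\le xpL'(u^\sharp)<x\hat pL'(\hat u)\le c'(\hat v),
\]
again a contradiction.

(iii) Where $\Delta=0$, we have $\Hm(x,p)=rV<\Hm(x,\hat p)$, so $p>\hat p$. Since $y=0$ there, $\dot\Delta=\partial_p\Hm\,g^\sharp<0$. The claim follows by continuity and compactness.
\end{proof}

\subsection{Existence of an equilibrium solution}

\begin{theorem}\label{thm:main}
Let {\bf(A1)}--{\bf(A2)} hold, and let $x^*,B>0$ and $\theta\in\,]0,1]$.
\begin{itemize}
\item[(a)] The debt management problem has an equilibrium in feedback form if
\begin{equation}\label{hyp}
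B<\hW(x^*)\qquad\text{and}\qquad rB\le\Hm(x^*,\theta).
\end{equation}
\item[(b)] The problem with waiting has an equilibrium, with no condition on $x^*,B,\theta$.
\end{itemize}
These equilibria can be chosen with the following properties.
\begin{itemize}
\item[(1)] On $[0,x^*[$, the function $V^*$ is Lipschitz and strictly increasing, and $V^*\le\min\{\hW,B\}$. Moreover $V^*(0)=0$, $p^*(0)=1$ and $\inf p^*>0$.
\item[(2)] There is a relatively closed set $\cR\subset\,]0,x^*[$ of rest points, on which $(V^*,p^*)=(\hW,\hat p)$. Each component of $]0,x^*[\,\setminus\cR$ consists of a falling arc on the left and a rising arc on the right, one of which may be absent.
\item[(3)] In (a), either $(V^*,p^*)(x^*-)=(B,\theta)$, or the debt decreases near $x^*$ and no trajectory ends in bankruptcy.
\end{itemize}
\end{theorem}

We first study single arcs, then join them into approximate solutions, and finally pass to the limit.

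\subsubsection{Backward solutions}

Backward in time means to the left for a rising arc and to the right for a falling arc.

\begin{lemma}\label{lem:cont}
Let $x_1\in\,]0,x^*]$, $0<V_1<\hW(x_1)$, $0<p_1\le1$ and $rV_1<\Hm(x_1,p_1)$. The rising (falling) arc through $(x_1,V_1,p_1)$ extends backward in time with $V<\hW$, either over all of $]0,x_1]$ (of $[x_1,x^*]$), or up to a point $z>0$ where $V$ tends to $\hW(z)$. Along it,
\[
V>0,\qquad p_1e^{-V/c'(0)}\le p\le1 .
\]
\end{lemma}
\begin{proof}
The bounds follow from \eqref{rep} and Lemma \ref{lem:jensen}. Suppose that the backward continuation within $\{V<\hW\}$ breaks down at $z\in\,]0,x^*]$. Since $V$ is monotone, it has a limit at $z$. If this limit is less than $\hW(z)$, the arc stays in a compact set as in Lemma \ref{lem:rest}(iii). By \eqref{barrier}, $\Delta$ is bounded away from $0$ backward in time. So the arc stays in a compact subset of $\{\Delta>0\}$ and can be continued, a contradiction.
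\end{proof}

Below $x^\flat$, the solution that ends at a rest point is explicit; compare \cite{BMNP}.

\begin{lemma}\label{lem:small}
Let $0<z\le x^\flat$. If $\mu>0$, there is a rising arc on $]0,z[$ with $p\equiv1$, $0<V<\hW$, $V(z-)=\hW(z)$ and $V'(z-)=\hat\xi(z)$. If $\mu=0$, then $r\hW=H(x,\hW',1)$ and $\hat p=1$ on $]0,z[$.
\end{lemma}
\begin{proof}
If $\mu=0$, then $\Gamma=0$ on $]0,z[$ and Lemma \ref{lem:rest}(i) applies.

Let $\mu>0$. For $t\le0$ put $\xi(t)=e^{\mu t}L'(\omega z)$, and let $u(t)$ be given by \eqref{foc} with $p=1$. Solve $\dot x=\omega x-u$ with $x(0)=z$. The function $u$ is Lipschitz and nondecreasing. It increases strictly near $t=0$ and vanishes for $t$ near $-\infty$. Hence $x>0$ and $x(-\infty)=0$. Since $y=\dot x$ satisfies $\dot y=\omega y-\dot u$ and $y(0)=0$, we have $y>0$ for $t<0$. Moreover $x\xi\le zL'(\omega z)\le c'(0)$, so $v=g=0$.

Define $V=H(x,\xi,1)/r$. By \eqref{grad}, $r\dot V=\omega\xi y+\mu\xi y$, that is, $V'=\xi$. Finally, $0<\xi<\xi^\sharp(x,1)$ for $t<0$, with $\xi=\xi^\sharp(z,1)$ at $t=0$. This gives the remaining claims.
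\end{proof}

\subsubsection{Approximate solutions}

We choose terminal data $(B_*,\theta_*)$ according to three cases.
\begin{itemize}
\item[] {\bf Case I:} \eqref{hyp} holds. Put $(B_*,\theta_*)=(B,\theta)$.
\item[] {\bf Case II:} $\Hm(x^*,\theta)<rB<r\hW(x^*)$. Put $B_*=B$, and let $\theta_*\in\,]\hat p(x^*),\theta[$ solve $\Hm(x^*,\theta_*)=rB$.
\item[] {\bf Case III:} $B\ge\hW(x^*)$. Put $(B_*,\theta_*)=(\hW(x^*),\hat p(x^*))$.
\end{itemize}
In every case $B_*\le\min\{B,\hW(x^*)\}$ and $rB_*\le\Hm(x^*,\theta_*)$. Set
\[
x_0=\tfrac12\min\{x^\flat,1/a,x^*\},\qquad p_0=\min\{\theta,\hat p(x^*)\}\,e^{-\hW(x^*)/c'(0)},
\]
\[
\Omega=\big\{(x,V,p):\ x_0\le x\le x^*,\ 0\le V\le\hW(x),\ p_0\le p\le1,\ \Delta\ge0\big\}.
\]
The set $\Omega$ is compact. Let $K$ bound $F^\pm$, $|y|$ and $|\dot\Delta|$ on $\Omega$ for both branches, as well as the Lipschitz constant of $\hW$ on $[0,x^*]$.

Fix $0<\eps<\min\{B_*,\hW(x_0)\}$ and a grid $x_0<x_1<\dots<x_N=x^*$ with mesh less than $\eps/(2K)$. Assign the data
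\[
(\phi_j,\pi_j)=(\hW(x_j)-\eps,\ \hat p(x_j))\quad(j<N),\qquad(\phi_N,\pi_N)=(B_*-\eps,\ \theta_*).
\]
At each of these points $\Delta\ge r\eps$. Equality holds for $j<N$, and also for $j=N$ in Case III. Let $R_j$ and $S_j$ be the $V$-components of the rising and the falling arc through $(x_j,\phi_j,\pi_j)$, continued backward in time inside $[x_0,x^*]$ as long as they stay below $\hW$. By Lemma \ref{lem:cont}, these arcs lie in $\Omega$. Along them, $\hW-V$ varies by less than $\eps$ on a cell of the grid. Therefore:
\begin{equation}\label{cell}
\text{if }R_j(x_i)\le\phi_i\text{ with }0<i\le j,\text{ then }R_j\text{ is defined on }[x_{i-1},x_j].
\end{equation}

A \emph{chain} on $[x_0,x_j]$ is a continuous function $V<\hW$ with $V(x_i)\le\phi_i$ for all $i\le j$, together with a subdivision of $[x_0,x_j]$ into finitely many closed intervals, called \emph{pieces}. Each piece must have the form $[s,x_i]$ with $V=R_i$ on it, or $[x_i,s]$ with $V=S_i$ on it. We call $x_i$ the \emph{anchor} of the piece. It is the endpoint toward which the debt moves.

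\begin{lemma}\label{lem:chain}
For every $j\le N$ there is a chain on $[x_0,x_j]$.
\end{lemma}
\begin{proof}
For $j=0$ take $V(x_0)=\phi_0$. Let $j\ge1$, and assume the claim for all smaller indices. Follow $R_j$ to the left, using \eqref{cell}. If $R_j(x_i)<\phi_i$ for all $i<j$, then $R_j$ is itself a chain.

Otherwise, let $i<j$ be the largest index with $R_j(x_i)\ge\phi_i$, and take a chain $V$ on $[x_0,x_i]$. If its last piece is falling, let $S$ be the corresponding arc. If not, then $V(x_i)=\phi_i$, and we let $S=S_i$. In both cases $S$ prolongs $V$ continuously to the right, and
\[
S(x_i)\le\phi_i\le R_j(x_i).
\]
Since $R_j<\hW$ on $[x_i,x_j]$, Lemma \ref{lem:cont} shows that $S$ is defined until it first meets $R_j$. If they first meet at $s\in[x_i,x_j]$, extend $V$ by $S$ on $[x_i,s]$ and by $R_j$ on $[s,x_j]$. If they do not meet, extend $V$ by $S$ on all of $[x_i,x_j]$. In either case $V\le R_j$ on $[x_i,x_j]$. By the choice of $i$, it follows that $V(x_k)\le\phi_k$ for $i<k\le j$.
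\end{proof}

Let $V_\eps$ be a chain on $[x_0,x^*]$, and discard its pieces of zero length. It is increasing, $K$-Lipschitz and at most $B_*$. Let $p_\eps$, $\xi_\eps$ and $\Delta_\eps$ be the corresponding quantities along the arcs. At a junction of two pieces we take the values from the right. Define
\[
Y_\eps=\pm\max\{\Delta_\eps^2-r^2\eps^2,\ 0\},
\]
with the sign $+$ on rising pieces and $-$ on falling pieces. The following estimate is the source of compactness.

\begin{lemma}\label{lem:osl}
$Y_\eps$ is $2K^2$-Lipschitz inside each piece, and $Y_\eps(s-)\le0\le Y_\eps(s)$ at each junction $s$. In particular,
\[
x\mapsto Y_\eps(x)+2K^2x\quad\text{is nondecreasing on }[x_0,x^*].
\]
Moreover $Y_\eps(x_0)\ge0$, and in Case III also $Y_\eps(x^*)\le0$.
\end{lemma}
\begin{proof}
By the concavity of $H$ in $\xi$, we have $\Delta\le y\,(\xi^\sharp-\xi)\le K|y|$. Hence along an arc
\[
|(\Delta^2)'|=2\Delta\,|\dot\Delta|/|y|\le2K^2 .
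\]
Consider a piece with right endpoint $s$, where $s<x^*$ or we are in Case III. If the piece is falling, $Y_\eps\le0$ on it. If it is rising, then $s$ is its anchor, so $\Delta_\eps(s-)=r\eps$ and $Y_\eps(s-)=0$. In the same way, $Y_\eps\ge0$ at the left endpoint of every piece.
\end{proof}

\subsubsection{Construction of an equilibrium solution}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf 1.} \emph{Passage to the limit.} By the theorems of Ascoli and Helly, there is a sequence $\eps_n\to0$ along which $V_n\to V$ uniformly and $Y_n\to Y$ at every point of $[x_0,x^*]$. The function $Y+2K^2x$ is nondecreasing. So $Y$ has one-sided limits, and $Y(z-)\le Y(z)\le Y(z+)$.

We have $\Delta_n\to\sqrt{|Y|}$ pointwise. Since $\Hm$ is strictly decreasing in $p$, it follows that $p_n\to p$ pointwise, where $(x,V,p)\in\Omega$ and
\begin{equation}\label{pY}
\Hm(x,p(x))=rV(x)+\sqrt{|Y(x)|}.
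\end{equation}
Likewise $\xi_n\to\xi$ pointwise, where $\xi$ equals $F^-$, $F^+$ or $\xi^\sharp$ according as $Y$ is positive, negative or zero. By dominated convergence,
\begin{equation}\label{ae}
V'=\xi\quad\text{and}\quad rV=H(x,V',p)\qquad\text{a.e.\ on }[x_0,x^*].
\end{equation}

Let $z\in\,]x_0,x^*[$ and $Y(z-)>0$. By Lemma \ref{lem:osl}, for large $n$ the functions $Y_n$ have a common positive lower bound on a fixed neighborhood of $z$. This neighborhood then contains no junction, and $\Delta_n$ is bounded away from zero on it. Passing to the limit in \eqref{arc}, we see that $(V,p)$ is a rising arc near $z$. Symmetrically, if $Y(z+)<0$, then $(V,p)$ is a falling arc near $z$.

\medskip
{\bf 2.} \emph{Zeros of $Y$ are rest points.} Let $z\in[x_0,x^*[$, or let $z=x^*$ in Case III. We claim that
\begin{equation}\label{zero}
\text{if one of the one-sided limits of $Y$ at $z$ is zero, then }V(z)=\hW(z).
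\end{equation}
Along a subsequence, there are points $z_n\to z$ with $\Delta_n(z_n)\to0$. Suppose that $V(z)<\hW(z)$. Choose $\gamma,\ell>0$ such that, for large $n$,
\[
V_n\le\hW-\gamma\quad\text{on }I=[z-2\ell,z+2\ell]\cap[x_0,x^*].
\]
In Cases I and II, choose $\ell$ so that $x^*\notin I$. At an anchor in $I$ we would have $V_n=\hW-\eps_n$, so for large $n$ there is none. Hence the arc through $z_n$ can be followed forward, inside $I$, for a time at least $\ell/K$. Apply \eqref{barrier} on the compact set $\Omega\cap\{V\le\hW-\gamma\}$. During that time $\Delta_n$ decreases at rate at least $\delta$, so it becomes negative when $n$ is large. This contradiction proves \eqref{zero}.

By \eqref{pY}, on a side of $z$ where $Y\to0$ we also have $p\to\hat p(z)$ and $\xi\to\hat\xi(z)$.

\medskip
{\bf 3.} \emph{Decomposition into arcs.} Let $\cR_0$ be the set of $z\in[x_0,x^*[$ at which a one-sided limit of $Y$ is zero. If points of $\cR_0$ accumulate at $z$ from one side, the limit of $Y$ on that side is zero. So $\cR_0$ is relatively closed.

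Let $]\alpha,\beta[$ be a component of $]x_0,x^*[\,\setminus\cR_0$. Suppose that $Y(z+)>0$ at one of its points. Then $Y>0$ on $]z,\beta[$. Indeed, if positivity first failed at $z'<\beta$, we would have $Y(z'-)\ge0$, hence $Y(z'-)>0$, and Step 1 would give $Y>0$ near $z'$. Consequently there is $s\in[\alpha,\beta]$ such that $(V,p)$ is a falling arc on $]\alpha,s[$ and a rising arc on $]s,\beta[$.

If $s<\beta<x^*$, then $Y(\beta-)\ge0$. Strict inequality would give $\beta\notin\cR_0$, so $Y(\beta-)=0$. If $s>\alpha$, we get $Y(\alpha+)=0$ in the same way, using $Y(x_0)\ge0$ when $\alpha=x_0$. Thus every arc that does not lead to $x^*$ leads to a point $z\in\cR_0$, and along it $(V,p)\to(\hW(z),\hat p(z))$.

Define $p^*=\hat p$ on $\cR_0$ and $p^*=p$ on the open arcs. The remaining points of $[x_0,x^*[$ are the switching points $s\in\,]\alpha,\beta[$, and possibly $x_0$. At each of them the right limit of $Y$ is positive. We attach the point to the rising arc on its right, and define $p^*$ by continuity along that arc. Then $p^*=p$ outside a countable set, so \eqref{ae} holds for $p^*$.

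\medskip
{\bf 4.} \emph{The threshold.} We show that one of the following holds:
\begin{itemize}
\item[(F)] a falling arc extends up to and including $x^*$;
\item[(T)] $(V,p^*)(x^*-)=(B_*,\theta_*)$.
\end{itemize}
In Case III we have $Y(x^*-)\le0$. If this limit is negative, we get (F). If it is zero, Step 2 gives (T).

In Cases I and II we have $V_n\le B<\hW(x^*)$. So there is a left neighborhood of $x^*$ which contains no point of $\cR_0$ and, for large $n$, no anchor other than $x^*$. If the last arc is falling, Lemma \ref{lem:cont} gives (F). If it is rising, take a point $z$ on it in this neighborhood. For large $n$ we have $Y_n(z)>0$, so $z$ lies in a rising piece, whose anchor must be $x^*$. Then the $Y_n$ are uniformly Lipschitz on $[z,x^*]$, and $(V_n,p_n)(x^*)=(B-\eps_n,\theta_*)$. Now (T) follows from \eqref{pY}.

Under (F), define $p^*(x^*)$ along the arc and put $\rho=0$. Under (T), put $p^*(x^*)=\theta_*$ and
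\[
\rho=\infty\ \text{ in Case I},\qquad
\rho=\frac{g^\sharp(x^*,\theta_*)}{\theta-\theta_*}\ \text{ in Case II},\qquad
\rho=0\ \text{ in Case III}.
\]
In Case II we have $0<\rho<\infty$, by Lemma \ref{lem:rest}(ii).

\medskip
{\bf 5.} \emph{Extension to the origin.} If $V(x_0)=\hW(x_0)$, put $z=x_0$. Otherwise $x_0$ lies on a rising arc, and $V$ has a positive limit at the right end of that arc. Since $F^-(x,0,p)=0$, uniqueness for \eqref{arc} gives $V(x_0)>0$. Continue the arc to the left by Lemma \ref{lem:cont}, until it meets $\hW$ at some $z>0$. If it never does, put $z=0$.

If $z>0$, declare $z$ a rest point with $p^*(z)=1$, and use Lemma \ref{lem:small} on $]0,z[$. When $\mu=0$, this means that all points of $]0,z]$ are rest points, with $V=\hW$ and $p^*=1$. Let $\cR$ consist of $\cR_0$ and the rest points just added. Put $V(0)=0$ and $p^*(0)=1$.

On $]0,x_0[$ we have $0<V\le\hW$ and $u^\sharp\le ax_0\le1/2$, so that $0<V'\le\xi^\sharp\le L'(1/2)$ a.e. Therefore $V$ is Lipschitz and strictly increasing on $[0,x^*]$, and $V\le\min\{\hW,B\}$. The price $p^*$ has a positive lower bound, by Lemma \ref{lem:cont} and the definition of $\Omega$. Finally,
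\begin{equation}\label{sub}
rV=H(x,V',p^*)\ \text{ a.e.},\qquad rV(x)\le\Hm(x,p^*(x))\ \text{ for every }x\in\,]0,x^*].
\end{equation}

\medskip
{\bf 6.} \emph{The feedback has cost $V$ and payoff $p^*$.} On the arcs, let $(u^*,v^*)$ be the controls associated with $(x,\xi,p^*)$. On $\cR$ take $(\hat u,\hat v)$, and at $0$ take $(0,0)$. Under (T), take $(u^\sharp,v^\sharp)(x^*,\theta_*)$ at $x^*$. A trajectory that starts in $\cR\cup\{0\}$ stays there. One that starts on an arc follows it forward, and stays at its endpoint if it arrives there in finite time. These trajectories have the semigroup property of Definition \ref{def:eq}.

At a rest point the cost is $\hW$ and the payoff is $\hat p$. The same is true at $x^*$ under (T) in Case III. Under (T) in Case I, the cost and the payoff at $x^*$ are $B$ and $\theta$. Under (T) in Case II, a delay $\tau$ costs
\[
(1-e^{-r\tau})\,\Hm(x^*,\theta_*)/r+e^{-r\tau}B=B,
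\]
and the expected payoff is $(a+\rho\theta)/(a+v^\sharp+\rho)=\theta_*$, by the choice of $\rho$.

For a starting point on an arc, apply \eqref{rep} and let $T$ tend to the time of arrival at the endpoint. If this time is finite, the terminal values are the cost and the payoff at the endpoint, by Steps 3--5. If it is infinite, the terminal terms tend to zero, because $V$ and $p^*$ are bounded. In all cases the cost is $V(\bar x)$ and the expected payoff is $p^*(\bar x)$.

\medskip
{\bf 7.} \emph{Optimality.} Take any strategy from $\bar x$, in either version of the problem. The function $t\mapsto V(x(t))$ is locally absolutely continuous. We claim that for a.e.\ $t$,
\begin{equation}\label{ver}
L(u)+c(v)+\frac d{dt}V(x(t))\ge rV(x(t)).
\end{equation}
At a.e.\ time with $\dot x=0$, the derivative of $V(x(t))$ vanishes. Then \eqref{ver} follows from \eqref{stay} and the second part of \eqref{sub}, or trivially if $x=0$.

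For the other times, recall that an absolutely continuous function has zero derivative a.e.\ on the preimage of a null set \cite{SV}. So at a.e.\ time with $\dot x\ne0$, the function $V$ is differentiable at $x(t)$ and the first part of \eqref{sub} holds there. Then \eqref{ver} follows from the definition of $H$.

Multiply \eqref{ver} by $e^{-rt}$ and integrate up to $T$. Since $V\le B$, we get $J_T(u,v;B)\ge V(\bar x)$. Together with Step 6, this proves (b), with $V^*=V$.

In Case I, restrict everything to $[0,x^*[$. Under (F), no trajectory reaches $x^*$. Under (T), bankruptcy is declared on arrival. So we have an equilibrium in the sense of Definition \ref{def:eq}, which proves (a). Properties (1)--(3) were obtained in Steps 3--5.
\end{proof}

\subsection{Shape of the equilibrium}

The sign of $\Gamma$ determines the side from which a rest point can be approached.

\begin{proposition}\label{prop:shape}
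The equilibria constructed above have the following properties.
\begin{itemize}
\item[(i)] A rising arc can lead to $z\in\cR$ only if $\Gamma(z-)\le0$, and a falling arc only if $\Gamma(z+)\ge0$.
\item[(ii)] Rest points can accumulate at $z>0$ from one side only if $\Gamma$ tends to zero at $z$ from that side. In particular, $\cR$ is finite if $|\Gamma|$ is bounded away from zero on $]0,x^*[$.
\item[(iii)] Assume \eqref{hyp} and $\sup_{]0,x^*[}\Gamma<0$. Then there are finitely many arcs, all rising, $V^*$ is Lipschitz on $[0,x^*]$, and $p^*(x^*-)=\theta$. If also $\theta\le\hat p(x^*)$, then $p^*$ is nonincreasing.
\end{itemize}
\end{proposition}
\begin{proof}
If an arc leads to $z\in\cR$, the one-sided derivative of $V^*$ at $z$ equals $\hat\xi(z)$, by Step 2 and Lemma \ref{lem:small}. Since $V^*\le\hW$ with equality at $z$, (i) follows from $\hW'=(1+\Gamma/r)\hat\xi$.

If points of $\cR_0$ accumulate at $z$ from one side, the derivative of $V^*$ on that side is again $\hat\xi(z)$. It also equals that of $\hW$, so $\Gamma\to0$. In $]0,x_0]$ there is at most one rest point if $\mu>0$, while $\Gamma=0$ there if $\mu=0$. This proves (ii).

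The first assertion in (iii) follows from (i), (ii) and Step 4. For the second, differentiate $rV=H(x,\xi,p)$ along an arc. By \eqref{grad},
\[
\frac{\dot\xi}{\xi}=\mu+\frac{2g}p+\frac{(b+v)\,x\,g}{p\,y}.
\]
So wherever $g>0$ on a rising arc, $x$, $\xi$ and $p$ all increase, and hence so does $g$. If $g$ were positive at one point, it would have a positive limit at the right end of the arc. But this limit is $0$ at a rest point, and at most $g^\sharp(x^*,\theta)\le0$ at $x^*$. Therefore $p'=g/y\le0$ on every arc. At a rest point $z$, \eqref{sub} gives $p^*(z+)\le\hat p(z)=p^*(z-)$.
\end{proof}

\begin{remark}
The condition $\sup\Gamma<0$ is compatible with $x^*>x^\flat$. Let $\mu>0$, $\omega x^*<1$ and $c(v)=(e^{kv}-1)/k$. Then $x^\flat$ does not depend on $k$, and differentiating \eqref{vhat} gives $x\hat v'=O(1/k)$. So $\sup\Gamma<0$ for large $k$. By contrast, if $\mu=0$ then $\Gamma>0$ beyond $x^\flat$, and no rest point there can be approached along a rising arc.
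\end{remark}

\begin{remark}\label{rem:reg}
Inside each arc, $V^*$ is $C^2$ and $u^*,v^*,p^*$ are locally Lipschitz. The controls need not be Lipschitz up to the endpoint. In Lemma \ref{lem:small}, $z-x$ is of order $t^2$ while $\omega z-u$ is of order $|t|$. Also, by \eqref{sub}, the price is upper semicontinuous at rest points, so it cannot be lower semicontinuous at one where it jumps.
\end{remark}

\section{Dependence on $x^*$}

We now show that Theorem \ref{thm:main}(a) is sharp when the threshold is large. The next lemma applies to every equilibrium in the sense of Definition \ref{def:eq}.

\begin{lemma}\label{lem:nec}
\begin{itemize}
\item[(i)] $V^*$ is nondecreasing and $V^*\le B$. Moreover $p^*\ge\theta e^{-B/c'(0)}$, and $rV^*(x)\le\Hm(x,p^*(x))$ on $]0,x^*[$.
\item[(ii)] If some trajectory ends in bankruptcy, then $(V^*,p^*)(x^*-)=(B,\theta)$ and $rB\le\Hm(x^*,\theta)$.
\item[(iii)] If the trajectory from $\bar x>0$ never ends in bankruptcy, then $V^*(\bar x)\ge c'(0)\ln(\omega\bar x)$.
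\end{itemize}
\end{lemma}
\begin{proof}
(i) With $u=v=0$, equation \eqref{dyn} is solved by separation of variables, and $\dot x\ge\omega x$. So from any $\bar x>0$, every higher level is reached at no cost. This gives the first two claims. The bound on $p^*$ is Lemma \ref{lem:jensen}. The last inequality holds because the borrower can stay at $x$ forever.

(ii) By the semigroup property, $V^*(x(t))$ and $p^*(x(t))$ are the cost and the payoff of the part of the strategy after time $t$. They tend to $B$ and $\theta$ as $t\to T$. The trajectory passes through every point close to $x^*$, so these are the left limits at $x^*$. Now pass to the limit in the last inequality of (i).

(iii) Along the trajectory, $p(t)=p^*(x(t))$ satisfies $\dot p=(a+v)p-a$. Hence the market value $m=px$ of the debt satisfies
\[
\dot m=\omega m-u\ge\omega m-1 .
\]
Since $m$ is bounded, $m(0)\le1/\omega$. By Lemma \ref{lem:jensen}, $e^{-V^*(\bar x)/c'(0)}\le p^*(\bar x)\le1/(\omega\bar x)$.
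\end{proof}

\begin{theorem}\label{thm:sharp}
Let {\bf(A1)}--{\bf(A2)} hold, let $\theta\in\,]0,1]$, and assume
\[
x^*>x^\dagger:=\frac{e^{B/c'(0)}}{r-\mu}.
\]
Then the debt management problem has an equilibrium in feedback form if and only if
\begin{equation}\label{crit}
rB\le\Hm(x^*,\theta).
\end{equation}
In every equilibrium, each initial debt in $]x^\dagger,x^*[$ leads to bankruptcy in finite time, and $(V^*,p^*)(x^*-)=(B,\theta)$. The equilibrium of Theorem \ref{thm:main}(a) satisfies \eqref{BC}, with $V^*$ Lipschitz on all of $[0,x^*]$.

Finally, put
\[
\theta_B=\min\Big\{1,\ \frac{r+\lambda}{\lambda+\mu+c^{-1}(rB)}\Big\},\qquad v_B=\frac a{\theta_B}-b .
\]
If in addition $x^*\ge c'(v_B)/(\theta_BL'(0))$, then \eqref{crit} is equivalent to $\theta\le\theta_B$.
\end{theorem}
\begin{proof}
{\bf 1.} Lemma \ref{lem:jensen}, applied to the constant controls $(\hat u,\hat v)$, gives $\hat p\ge e^{-\hW/c'(0)}$. Since $\omega x\hat p=\hat u<1$, we obtain $\hW(x^*)>c'(0)\ln(\omega x^*)>B$. So \eqref{crit} implies \eqref{hyp}, and an equilibrium exists.

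{\bf 2.} Conversely, take any equilibrium and any $\bar x\in\,]x^\dagger,x^*[$. Then $V^*(\bar x)\le B<c'(0)\ln(\omega\bar x)$. By Lemma \ref{lem:nec}(iii), the trajectory from $\bar x$ ends in bankruptcy. Lemma \ref{lem:nec}(ii) gives \eqref{crit} and the limits at $x^*$.

{\bf 3.} Let $\xi=c'(v_B)/x^*$. The last assumption says that $\xi\le\theta_BL'(0)$. So the controls associated with $(x^*,\xi,\theta_B)$ are $(0,v_B)$, and they give $y=0$. Hence $\Hm(x^*,\theta_B)=c(v_B)$. This equals $rB$ if $\theta_B<1$, and is at least $rB$ if $\theta_B=1$. The equivalence follows from Lemma \ref{lem:H}(ii).
\end{proof}

When \eqref{crit} fails, the obstruction has a simple meaning. If lenders expect bankruptcy, the price near $x^*$ is still so high that the borrower prefers to roll the debt over forever. But servicing so large a debt forever costs more than $B$ once lenders anticipate it. The rate $\rho$ of Case II lowers the price just enough to make the borrower indifferent.

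\begin{remark}
The regime $\theta(x^*)\,x^*\to\infty$, associated with Ponzi schemes in \cite[Proposition 4.1(ii)]{MN}, is incompatible with \eqref{MNhyp}. Theorem \ref{thm:sharp} provides equilibria in this regime whenever $\theta(x^*)\le\theta_B$. For $x^*\le x^\dagger$, we do not claim that \eqref{hyp} is necessary.
\end{remark}

\section{Appendix}

We compare our results with \cite{MN}; all comments refer to its arXiv version. There, $v_c(x)$ minimizes the convex function
\[
v\mapsto L\Big(\frac{\omega ax}{a+v}\Big)+c(v),\qquad v\ge0,
\]
and $p_c=a/(a+v_c)$. In particular $\omega xp_c<1$. The letter $W$ denotes both
\[
W_1=\frac{\Hm(x,p_c)}r\qquad\text{and}\qquad W_2=\frac{L(\omega xp_c)+c(v_c)}r ,
\]
in Definition 3.3 and Proposition 3.4 of \cite{MN} respectively. By \eqref{stay} and the minimality of $v_c$, we have $W_1\le W_2\le\hW$. On $[0,x^\flat]$ the three functions agree, and $p_c=\hat p=1$.

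For $x>x^\flat$, the convex function above has derivative $c'(\hat v)\big(1-\omega/(a+\hat v)\big)>0$ at $\hat v>0$. Hence $v_c<\hat v$ and $p_c>\hat p$; this is the familiar inflation bias of a policy without commitment. By Lemma \ref{lem:rest}(ii), $v^\sharp(x,p_c)>v_c$, and so $W_1<W_2<\hW$. Thus no equilibrium can rest at $x>x^\flat$ with price $p_c(x)$, and the bound $V^*\le W$ fails at every rest point beyond $x^\flat$.

\begin{proposition}
If \eqref{MNhyp} holds with $W=W_1$, then \eqref{hyp} holds. If \eqref{MNhyp} holds with $W=W_2$ and \eqref{hyp} fails, then no equilibrium has both a nonincreasing price and a continuous value function on $[0,x^*]$.
\end{proposition}
\begin{proof}
In both cases $B<\hW(x^*)$. In the first case, $rB<\Hm(x^*,p_c(x^*))\le\Hm(x^*,\theta)$. In the second case, $\Hm(x^*,\theta)<rB$. A nonincreasing price satisfies $p^*\ge\theta$, so Lemma \ref{lem:nec}(i) gives $rV^*(x^*-)\le\Hm(x^*,\theta)<rB$.
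\end{proof}

So Theorem \ref{thm:main}(a) applies whenever the statement of \cite[Theorem 3.5]{MN} is true. The two examples below satisfy \eqref{MNhyp} for both meanings of $W$. They show that its remaining conclusions cannot be kept in general.

\begin{example}[Every equilibrium jumps at $x^*$]\label{ex:jump}
Fix any $L,r,\lambda,\mu$. We take $c(v)=v+\kappa v^2$, where $\kappa\in\,]0,1]$ will be chosen last. Put
\[
z=\frac1{2a},\qquad B=1+4\ln\frac{x^*}z+\frac{L(1/2)}r ,
\]
and fix $x^*>1/a$ so large that $\omega(ax^*-1)-b>rB$. Since $p_c(x^*)<1/(\omega x^*)$ and $u^\sharp<1$, for every $\kappa$ we have
\[
rW_1(x^*)\ge v^\sharp(x^*,p_c)=\frac{a-u^\sharp/x^*}{p_c}-b\ge\omega(ax^*-1)-b>rB .
\]
Comparing $v_c$ with $v_1=2a\omega x^*$ gives $v_c(x^*)\le L(1/2)+v_1+v_1^2$. So \eqref{MNhyp} holds for every $\kappa$ if we take
\[
\theta=\frac a{a+L(1/2)+v_1+v_1^2}.
\]
Finally, let $\nu=2ae^B/\theta$ and $\kappa=\min\{1,1/\nu\}$.

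In any equilibrium, $a/p^*\le\nu/2$ by Lemma \ref{lem:nec}(i). From $\bar x\in[z,x^*[$, use the controls $u=0$ and $v=\nu$. Then $\dot x\le-\nu x/2$, so the level $z$ is reached within time $(2/\nu)\ln(x^*/z)$. The running cost is $c(\nu)\le2\nu$. Then stay at $z$, with $v=0$ and $u=(a-bp^*(z))z\le1/2$. The total cost is at most $B-1$. Hence \emph{every} equilibrium has $V^*(x^*-)\le B-1$.

Equilibria do exist here, by Theorem \ref{thm:main}(a). In the one constructed there, the debt decreases near $x^*$.
\end{example}

\begin{example}[A continuous value function excludes a monotone price]\label{ex:mono}
Take $x^*>x^\flat$ so close to $x^\flat$ that $\omega x^*L'(\omega x^*)\le ac'(0)$. Then $p_c(x^*)=1$, and we let $\theta=1$. For $x\in\,]x^\flat,x^*]$, the controls associated with $(x,c'(0)/x,1)$ are $v=0$ and $u<\omega x$. So $c'(0)/x<\xi^\sharp(x,1)$, and we can choose $B$ with
\[
H\big(x^*,c'(0)/x^*,1\big)<rB<\Hm(x^*,1).
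\]
Then \eqref{MNhyp} holds. Suppose that an equilibrium has a nonincreasing price on $[0,x^*]$. Then $p^*\equiv1$, so $v=0$ a.e.\ along its trajectories. Let $x>x^\flat$ be a point where the monotone function $V^*$ has a derivative $\xi$. Dynamic programming, applied along the optimal trajectory and then to constant controls, gives
\[
\min_u\{L(u)+\xi f(x,1,u,0)\}\le rV^*(x)\le H(x,\xi,1).
\]
This forces $x\xi\le c'(0)$, and therefore $rV^*(x)\le H(x,c'(0)/x,1)$. Letting $x\to x^*$, we find $V^*(x^*-)<B$.
\end{example}

\end{document}
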